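# Matchgate quantum Gaussian processes: an exact criterion, sharp rates, and all Majorana sectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation values after a Haar-random matchgate circuit are known to form a Gaussian process when the observable lies in one Majorana sector of fixed degree and infinitely many moment conditions hold. Here we replace those conditions by a necessary and sufficient criterion. For any observable of bounded degree, including one that mixes sectors, the limit is Gaussian exactly when certain products of matrix norms vanish for each state separately. Within one sector we determine the total variation error up to constant factors and an additive $1/n$, where $n$ is the number of qubits. We then remove the restriction on the degree. Fourth moments control the error uniformly over all sectors, and every nontrivial sector contains an observable with polynomially many Pauli terms that yields a Gaussian process on every set of states.

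## I. Introduction

A Gaussian process (GP) model of an unknown quantum evolution is justified when the Haar prior on the evolution induces a Gaussian prior on the measured signal. This happens for the unitary and orthogonal groups [1], but the signal is then exponentially small. Jäger *et al.* [2] found a scalable example acting on all $n$ qubits: matchgate circuits, measured with an observable in the sector $\mathcal B_m$ spanned by products of $m$ Majorana operators.

Their theorem assumes that $m$ or $2n-m$ is fixed. It requires Gaussian pairings to dominate every even joint moment, and all odd moments to vanish. These conditions are checked case by case, mostly for a single state. The theorem gives no error bound and does not cover observables with components in several sectors.

In this work we characterize the bounded-degree case completely, find the rate of convergence, and construct GPs in sectors of arbitrary degree. Other results on random matchgates give exact second moments [3], the commutant [4], the law of one Pauli expectation value in a random fermionic Gaussian state [5], and the four-copy twirl of one Majorana string [6]. They do not give a criterion for general states and observables. Quantitative GP limits are known for a different circuit ensemble [7] and for linear functions of a Haar orthogonal matrix [8], which is our case $m=1$.

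Our approach is modeled on the fourth moment theorem for Wiener chaos and its multivariate and optimal forms [9–11]. A related operator-norm criterion for Gaussian polynomials appears in Ref. [12]. We also adapt the spectral method for diffusion generators [8,13,14]. The Methods section identifies the borrowed steps.

## II. Results

### A. Matchgate stochastic processes

Set $D=2n$ and $d_m=\binom Dm$, and let $C_1,\dots,C_D$ be the Majorana operators. For $I=\{i_1<\dots<i_m\}$, the operator $P_I=(-i)^{m(m-1)/2}C_{i_1}\cdots C_{i_m}$ is a signed Pauli string. Let $\Lambda^m\subset(\mathbb R^D)^{\otimes m}$ be the antisymmetric tensors, with standard orthonormal basis $\{e_I\}$. To a Hermitian observable $O=\sum_Io_IP_I$ and a state $\rho$ we attach
$$
A_m=\sum_{|I|=m}o_Ie_I,\qquad B_m(\rho)=\sum_{|I|=m}\operatorname{Tr}[\rho P_I]\,e_I .
$$
A Haar-random matchgate unitary satisfies $U^\dagger C_\mu U=\sum_\nu Q_{\mu\nu}C_\nu$, with $Q$ Haar-distributed on $\mathbb{SO}(D)$. Hence, as in Ref. [2],
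$$
f(\rho)=\operatorname{Tr}[U\rho U^\dagger O]=\sum_m\langle A_m,Q^{\otimes m}B_m(\rho)\rangle .\tag{1}
$$
Suppose that $O$ lies in one sector with $m\ne0,n,2n$, or in $\mathcal B_1\oplus\dots\oplus\mathcal B_{n-1}$. Then $f$ has mean zero and kernel [3]
$$
\kappa(\rho,\rho')=\sum_m\frac{\|A_m\|^2\langle B_m(\rho),B_m(\rho')\rangle}{d_m}.\tag{2}
$$
For one fixed $m$ this is asymptotic to the kernel of Ref. [2]. The sector $m=n$ has one further term, given in Supp. Info. A.

We discard states with $\kappa(\rho,\rho)=0$, on which $f$ vanishes, and put $X_\rho=f(\rho)/\sqrt{\kappa(\rho,\rho)}$. Both $O$ and the set of states $\mathcal S$ may depend on $n$. We say that **$f$ forms a GP on $\mathcal S$** if the following holds for every fixed $N$ and all choices of $\rho_1,\dots,\rho_N\in\mathcal S$. As $n\to\infty$, the characteristic function of $(X_{\rho_i})_{i\le N}$ differs pointwise by $o(1)$ from that of the centered Gaussian vector with the same covariance.

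For a dataset of any size $N$, write $K=[\kappa(\rho_i,\rho_j)]$. Let $\boldsymbol y$ be the vector $(f(\rho_i))_i$ plus independent $\mathcal N(0,\sigma^2)$ noise in each entry, and let $\boldsymbol y^{\rm GP}\sim\mathcal N(0,K+\sigma^2\mathbb 1)$. The letter $\xi$ denotes a standard normal variable.

### B. An exact criterion at bounded degree

For a symmetric or antisymmetric tensor $T$ with $m$ legs, let $T_{(r)}$ be its *flattening*: the matrix whose rows are indexed by $r$ legs and whose columns are indexed by the rest. We write $\|T_{(r)}\|_p$ for its Schatten norms, and $\hat T=T/\|T\|$. Define
$$
\epsilon(\rho)=\max_{0<r<m}\frac{\|(A_m)_{(r)}\|_\infty\,\|(B_m(\rho))_{(r)}\|_\infty}{\sqrt{d_m\,\kappa(\rho,\rho)}},\qquad \epsilon(\mathcal S)=\sup_{\rho\in\mathcal S}\epsilon(\rho).\tag{3}
$$
The maximum is over both $r$ and $m$, and empty maxima are zero.

**Theorem 1 (Criterion).** *Fix $M$, let $n>M$, and let $O\in\mathcal B_1\oplus\dots\oplus\mathcal B_M$. Then $f$ forms a GP on $\mathcal S$ if and only if $\epsilon(\mathcal S)\to0$. Moreover, for every state and every dataset in $\mathcal S$,*
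$$
d_{\rm TV}(X_\rho,\xi)\lesssim\epsilon(\rho)+n^{-1/2},\qquad d_{\rm TV}(\boldsymbol y,\boldsymbol y^{\rm GP})\lesssim\frac{\operatorname{Tr}K}{\sigma^2}\big(\epsilon(\mathcal S)+n^{-1/2}\big),
$$
*with constants depending only on $M$.*

No condition on odd moments or on overlaps between states is needed. Supp. Info. B extends the theorem to observables that also have components in the sectors $2n-M,\dots,2n-1$.

Within one sector we can identify the size of the error. Write $A=A_m$ and $B=B_m(\rho)$, and set
$$
\Delta=\max_{0<r<m}\|\hat A_{(r)}\|_4^4\,\|\hat B_{(r)}\|_4^4,\qquad \theta=\big|\operatorname{Tr}\hat A_{(m/2)}^3\,\operatorname{Tr}\hat B_{(m/2)}^3\big|,
$$
with $\theta=0$ for odd $m$. Antisymmetry also gives $\theta=0$ when $m\equiv2\pmod 4$.

**Theorem 2 (Sharp rate).** *Let $O\in\mathcal B_m$ and $n>m\ge1$. For every state,*
$$
d_{\rm TV}(X_\rho,\xi)+\frac1n\ \asymp\ \theta+\Delta+\frac1n ,
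$$
*with constants depending only on $m$.*

The proof also shows that $\Delta\to0$ if and only if $\mathbb EX_\rho^4\to3$. Since $\epsilon^4\le\Delta\le\epsilon^2$, the conditions of Ref. [2] can all be replaced by their single-state instance of order four.

### C. Gaussian processes in every sector

We now allow $m$ to depend arbitrarily on $n$. Define
$$
\gamma(\mathcal S)=\sup_{\rho,\rho'\in\mathcal S}\Big|\mathbb E[X_\rho^2X_{\rho'}^2]-1-2\,\mathbb E[X_\rho X_{\rho'}]^2\Big| .
$$

**Theorem 3 (Uniform fourth moment bound).** *Let $1\le m\le2n-1$ and $O\in\mathcal B_m$. For every state and every dataset in $\mathcal S$,*
$$
d_{\rm TV}(X_\rho,\xi)\le2\sqrt{|\mathbb EX_\rho^4-3|+2/n},\qquad d_{\rm TV}(\boldsymbol y,\boldsymbol y^{\rm GP})\le\frac{\operatorname{Tr}K}{2\sigma^2}\sqrt{\gamma(\mathcal S)+2/n}.
$$
*If $\gamma(\mathcal S)\to0$, then $f$ forms a GP on $\mathcal S$.*

A sparse observable can meet this condition for all states at once. Let $\mathcal S_{\rm all}$ be the set of all $n$-qubit states, and put $\ell=\binom{m+2}2$.

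**Theorem 4 (Observables that work for all states).**

*(a) Let $1\le m\le n$ and $0<\alpha<1$. Let $O=\sum_{j=1}^s\pm P_{I_j}$, with arbitrary signs and independent uniform $m$-subsets $I_j$. With probability at least $1-\alpha-2s^4/d_m$,*
$$
\gamma(\mathcal S_{\rm all})\le\frac{36\,\ell\log(\ell/\alpha)}{s}+\frac{12}n .
$$

*(b) For all $n$ and $1\le m\le2n-1$, some nonzero $O\in\mathcal B_m$ with $\mathcal O(nm^2\log(m+1))$ Pauli terms has $\gamma(\mathcal S_{\rm all})=\mathcal O(1/n)$. Both constants are absolute. For these observables, $f$ forms a GP on every set of states.*

*(c) If $1\le m<n$ and $O\in\mathcal B_m$ has $s$ Pauli terms, then some state has $\mathbb EX_\rho^4\ge\ell/(4s)$.*

By (c), the quadratic dependence on $m$ in (a) is optimal up to the logarithm.

### D. Applications

Table I lists consequences of the criterion, proved in Supp. Info. C. We call a bounded-degree observable *extensive* if each nonzero sector component has $\Theta(n)$ Pauli terms with coefficients of size $\Theta(1)$, and each Majorana occurs in $\mathcal O(1)$ terms. Examples are the total magnetization and the open XXZ chain Hamiltonian. The latter lies in $\mathcal B_2\oplus\mathcal B_4$.

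| Observable | States | Ref. [2] | This work |
|---|---|---|---|
| Any in $\mathcal B_2$ | Pure fermionic Gaussian | GP under a lower bound on all overlaps | Always a GP |
| Any in $\mathcal B_2$ | $\inf_\rho\Vert B_2(\rho)\Vert\to\infty$ | Special families | Always a GP |
| Extensive | Arbitrary | Disjoint strings in one sector, with conditions on the states | Always a GP |
| In $\mathcal B_m$, $m$ fixed | $\mathcal S_{\rm all}$ | GP for $m=1$ | GP iff $\max_{0<r<m}\Vert\hat A_{(r)}\Vert_\infty\to0$ |
| In $\mathcal B_4$ | Pure fermionic Gaussian | No GP for one Pauli string | GP iff $\Vert\hat A_{(2)}\Vert_\infty\to0$ |
| Any in $\mathcal B_m$, $m$ even and fixed | $o(n)$ Haar-random states of even parity | Numerical evidence for one state and one string in $\mathcal B_4$ | $\epsilon(\mathcal S)\to0$ in probability |

**Table I.** Families of matchgate GPs.

The bounds also control Bayesian prediction. Apply them to the training states together with one test state. By the triangle inequality, the predictive distributions of the test observation under the Haar prior and under the GP prior are within $2d_{\rm TV}(\boldsymbol y,\boldsymbol y^{\rm GP})$ in total variation, on average over the training data.

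## III. Discussion

At bounded degree, which is the scalable regime of Ref. [2], the validity of the GP prior is decided by singular values of polynomial-size matrices. For observables that mix sectors, Theorem 1 says exactly when the summed kernel used heuristically in that work describes a Gaussian limit.

For growing degree, our condition is only proved sufficient, and we do not claim that the kernel can be measured efficiently. We also do not claim that the dependence on $\operatorname{Tr}K/\sigma^2$ is optimal. A natural next question is whether single-state fourth moments suffice in Theorem 3, as they do at bounded degree.

## IV. Methods

### Sketch of the proofs

Each sector of Eq. (1) is a Laplace eigenfunction on $\mathbb{SO}(D)$, so Stein's method reduces normality to concentration of its squared gradient [8]. The square of such an eigenfunction has spectrum at most $2(1+1/n)$ times the original eigenvalue, whatever the sector. The argument of Refs. [13,14], adjusted for this excess, gives Theorem 3.

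At bounded degree, antisymmetry eliminates every self-contraction. Thus replacing $\sqrt D\,Q$ by a Gaussian matrix changes the relevant moments by $\mathcal O(1/n)$, uniformly in the state and the observable. Flattening norms then bound the fluctuations of the gradient. Conversely, a flattening norm that stays large forces high moments to grow too fast for a Gaussian limit [15]. This proves Theorem 1.

For Theorem 2 we iterate Stein's equation, in the spirit of Refs. [11,16]. The moment comparison above is too coarse here, and we estimate the first Weingarten correction separately.

For Theorem 4 we bound the kurtosis of one Pauli string by $\ell$ in every state. The fluctuations of the average squared signal split over at most $\ell$ irreducible representations. A union bound over these representations controls all states simultaneously.

---

# Supplemental Information

## A. Theory preliminaries

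### 1. Notation and mirrored sectors

We write $\mathbb E$ for Haar expectation on $\mathbb{SO}(D)$ and $\mathbb E_{\mathbb O}$ for Haar expectation on $\mathbb O(D)$. They are related by
$$
\mathbb E[Y]=\mathbb E_{\mathbb O}[(1+\det Q)Y].\tag{A1}
$$
The spaces $\Lambda^m$ are pairwise inequivalent, absolutely irreducible representations of $\mathbb O(D)$. The Hodge star $*e_I=\pm e_{I^c}$ satisfies $Q^{\otimes(D-m)}{*}=(\det Q)\,{*}Q^{\otimes m}$. Schur orthogonality and (A1) therefore give Eq. (2). For $m=n$ they give the additional term $\langle A,*A\rangle\langle B(\rho),*B(\rho')\rangle/d_n$.

On $\mathbb{SO}(D)$ we have
$$
\langle A,Q^{\otimes m}B\rangle=\langle *A,Q^{\otimes(D-m)}{*B}\rangle.\tag{A2}
$$
Our upper bounds hold for arbitrary $B\in\Lambda^m$, so we may assume $m\le n$ throughout. For a centered variable we write $k_4(X)=\mathbb EX^4-3(\mathbb EX^2)^2$.

### 2. The Laplacian and Stein's method

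Let $E_{\mu\nu}=e_\mu e_\nu^\top-e_\nu e_\mu^\top$, and let $\nabla_{\mu\nu}$ be the derivative along $t\mapsto e^{tE_{\mu\nu}}Q$. Set
$$
L=\sum_{\mu<\nu}\nabla_{\mu\nu}^2,\qquad\Gamma(Y,Y')=\sum_{\mu<\nu}\nabla_{\mu\nu}Y\,\nabla_{\mu\nu}Y' .
$$
Then $\mathbb E\,\Gamma(Y,Y')=-\mathbb E[YLY']$. On matrix coefficients of the representation with highest weight $\omega$, the operator $-L$ acts as the Casimir eigenvalue
$$
\sum_{i=1}^n\omega_i^2+\sum_{i=1}^n\omega_i(D-2i).\tag{A3}
$$
On $\Lambda^m$ this equals $\lambda_m=m(D-m)$.

For centered polynomials put $\tau(X,X')=\Gamma(-L^{-1}X,X')$, so that $\mathbb E\,\tau(X,X')=\mathbb E[XX']$. The next lemma is standard [8,17].

**Lemma A.1.** *We have $d_{\rm TV}(X_\rho,\xi)\le2\sqrt{\operatorname{Var}\tau(X_\rho,X_\rho)}$. If $\operatorname{Var}\tau(X_\rho,X_{\rho'})\le\beta^2$ for all $\rho,\rho'\in\mathcal S$, then*
$$
d_{\rm TV}(\boldsymbol y,\boldsymbol y^{\rm GP})\le\frac{\beta\operatorname{Tr}K}{2\sqrt2\,\sigma^2}.
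$$
*If also $\beta\to0$, then $f$ forms a GP on $\mathcal S$.*

*Proof.* Put $\boldsymbol f=(f(\rho_i))_i$ and $\tau_{ij}=\tau(f_i,f_j)$. Integration by parts gives
$$
\mathbb E[f_i\,g(\boldsymbol f)]=\sum_j\mathbb E[\tau_{ij}\,\partial_jg(\boldsymbol f)].
$$
For continuous $h:\mathbb R\to[0,1]$, Stein's equation $g'(t)-tg(t)=h(t)-\mathbb Eh(\xi)$ has a solution with $|g'|\le2$ [17]. This gives the first claim.

Let $\boldsymbol g\sim\mathcal N(0,K)$ be independent of $Q$. Differentiating $\mathbb E\phi(\sqrt t\boldsymbol f+\sqrt{1-t}\,\boldsymbol g)$ in $t$ gives $\frac12\mathbb E\langle\nabla^2\phi,\tau-K\rangle$. Since $\operatorname{Var}\tau_{ij}\le\beta^2K_{ii}K_{jj}$,
$$
|\mathbb E\phi(\boldsymbol f)-\mathbb E\phi(\boldsymbol g)|\le\tfrac12\,\beta\operatorname{Tr}K\,\sup\|\nabla^2\phi\|_2 .
$$
The same inequality for the standardized variables, with $\phi$ a complex exponential, gives the last claim.

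For the second claim take $\phi(u)=\Pr(u+\sigma\boldsymbol\xi\in E)$, where $E$ is a Borel set and $\boldsymbol\xi$ is a standard Gaussian vector. For any matrix $H$,
$$
\langle H,\nabla^2\phi(u)\rangle=\sigma^{-2}\operatorname{Cov}\big(1_E(u+\sigma\boldsymbol\xi),\ \boldsymbol\xi^\top H\boldsymbol\xi\big).
$$
The two variances are at most $1/4$ and $2\|H\|_2^2$. Hence $\|\nabla^2\phi\|_2\le1/(\sqrt2\sigma^2)$. ∎

### 3. Tensor networks and Weingarten calculus

Contracting two tensors along any set of legs gives a tensor whose norm is at most the product of their norms. If a symmetric or antisymmetric tensor $T$ is attached along $r$ legs, its factor improves to $\|T_{(r)}\|_\infty$. Merging groups of tensors one at a time gives the following rule.

> **Grouping bound.** For any partition of the tensors of a network into groups, the norm of the network is at most the product of the norms of the groups, each with its internal edges contracted.

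An edge from an antisymmetric tensor to itself makes the network vanish.

A *diagram* $\mathcal P(x)$ is a network of antisymmetric tensors of norm at most one, each labeled left or right, together with copies of a $D\times D$ matrix $x$. Every leg of a tensor is joined either directly to a leg on the same side, or through a copy of $x$ to a leg on the other side. The row index of $x$ always goes to the left. Products of diagrams are diagrams.

From now on $x=\sqrt D\,Q$, and $G$ is a matrix of independent standard normal entries. Constants may depend on the number of legs. We may take $n$ large, since finitely many values can be absorbed into the constants.

Suppose that $\mathcal P$ contains $k<D$ copies of $x$. Every monomial misses some row of $Q$, and flipping the sign of that row removes the determinant term in (A1). The orthogonal Weingarten formula and Wick's formula now read
$$
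\mathbb E\mathcal P(x)=\sum_{\pi,\pi'}w(\pi,\pi')\,\mathsf L_\pi\mathsf R_{\pi'},\qquad\mathbb E\mathcal P(G)=\sum_\pi\mathsf L_\pi\mathsf R_\pi.\tag{A4}
$$
Here $\pi,\pi'$ are pairings of the $k$ copies, and $\mathsf L_\pi,\mathsf R_{\pi'}$ are the resulting closed left and right networks. By Ref. [18], the weights satisfy:

- $w(\pi,\pi)=1+\mathcal O(1/n)$;
- $w(\pi,\pi')=\mathcal O(1/n)$ if $\pi'$ arises from $\pi$ by reconnecting exactly two pairs;
- $w(\pi,\pi')=\mathcal O(1/n^2)$ otherwise.

The grouping bound gives $|\mathsf L_\pi|,|\mathsf R_{\pi'}|\le1$. We obtain the following.

**Lemma A.2.** *Every diagram satisfies $\mathbb E\mathcal P(x)=\mathbb E\mathcal P(G)+\mathcal O(1/n)$. Each moment of $\mathcal P(x)$ and of $\mathcal P(G)$ is bounded uniformly in $n$ and in the tensors.*

The identities $\sum_{\mu<\nu}(E_{\mu\nu})_{ik}(E_{\mu\nu})_{jl}=\delta_{ij}\delta_{kl}-\delta_{il}\delta_{kj}$ and $x^\top x=D\mathbb 1$ give
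$$
\frac1D\Gamma(\mathcal P,\mathcal P')=\sum_{i,a}\partial_{ia}\mathcal P\,\partial_{ia}\mathcal P'-\frac1D\sum_{i,j,a,b}x_{ja}x_{ib}\,\partial_{ia}\mathcal P\,\partial_{jb}\mathcal P',\tag{A5}
$$
where $\partial_{ia}=\partial/\partial x_{ia}$. Each sum consists of a bounded number of diagrams. The first deletes one $x$ from each factor and joins the freed legs directly. The second rejoins them through two new copies of $x$.

## B. Theoretical framework for matchgate Gaussian processes

### 1. From fourth moments to Gaussian processes

**Lemma B.1.** *Let $1\le m\le n$, $X=\langle A,Q^{\otimes m}B\rangle$ and $v=\mathbb EX^2$. Then*
$$
\operatorname{Var}\tau(X,X)\le\frac{1+2/n}3\,k_4(X)+\frac{2v^2}n .
$$
*In particular, $\operatorname{Var}\tau(X,X)\le|k_4(X)|+2v^2/n$ and $k_4(X)\ge-6v^2/n$.*

*Proof.* Every weight of $\Lambda^m\otimes\Lambda^m$ satisfies $|\omega_i|\le2$ and $\sum_i|\omega_i|\le2m$. By (A3), the eigenvalues of $-L$ occurring in $X^2$ are at most
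$$
4m+2\sum_{i\le m}(D-2i)=2m(D-m+1)\le2\lambda_m(1+1/n).\tag{B1}
$$
Expand $X^2=v+\sum_{\mu>0}Y_\mu$ with $-LY_\mu=\mu Y_\mu$. Then
$$
\tau=X^2+\frac{L(X^2)}{2\lambda_m}=v+\sum_\mu t_\mu Y_\mu,\qquad t_\mu=1-\frac\mu{2\lambda_m}\in[-1/n,1].
$$
Integration by parts gives $\mathbb EX^4=3\mathbb E[X^2\tau]$. Hence
$$
\sum_\mu t_\mu\mathbb EY_\mu^2=k_4/3,\qquad\sum_\mu\mathbb EY_\mu^2=k_4+2v^2 .
$$
Now multiply $t_\mu^2\le(1-1/n)t_\mu+1/n$ by $\mathbb EY_\mu^2$ and sum. ∎

*Proof of Theorem 3.* Let $X=X_\rho$, $X'=X_{\rho'}$ and $c=\mathbb E[X^2X'^2]-1-2\mathbb E[XX']^2$. Then
$$
k_4(X+X')+k_4(X-X')=2k_4(X)+2k_4(X')+12c .\tag{B2}
$$
The variances $v_\pm$ of $X\pm X'$ satisfy $v_+^2+v_-^2\le16$. Polarization gives $\tau(X,X')=(\tau_+-\tau_-)/4$, where $\tau_\pm=\tau(X\pm X',X\pm X')$. The first inequality of Lemma B.1 therefore yields
$$
\operatorname{Var}\tau(X,X')\le\tfrac18(\operatorname{Var}\tau_++\operatorname{Var}\tau_-)\le2\gamma(\mathcal S)+4/n .
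$$
Together with Lemmas B.1 and A.1, this proves all the claims. ∎

### 2. The criterion

Put $F_m=A_m\otimes B_m(\rho)/\sqrt{d_m\kappa(\rho,\rho)}$. We view it as a tensor with $m$ legs in $\mathbb R^D\otimes\mathbb R^D$, by pairing the $j$-th legs of the two factors. It is symmetric, all its partial traces vanish, and $\sum_m\|F_m\|^2=1$. Flattenings of $F_m$ are Kronecker products, so
$$
\epsilon(\rho)=\max_{0<r<m}\|(F_m)_{(r)}\|_\infty,\qquad X_\rho=\mathcal X(x):=\sum_{m=1}^M\zeta_m\langle F_m,x^{\otimes m}\rangle,\tag{B3}
$$
where $\zeta_m=\sqrt{d_m/D^m}=m!^{-1/2}+\mathcal O(1/n)$.

*Proof of Theorem 1. Sufficiency and bounds.* Let $F'_{m'}$ be the tensors of $\rho'$, and set $\epsilon=\max\{\epsilon(\rho),\epsilon(\rho')\}$. Let $\mathcal P_{mm'}$ be the diagram that joins $F_m$ to $F'_{m'}$ along one leg and contracts all other legs with $x$. By (A5) and Lemma A.2, $\tau(X_\rho,X_{\rho'})$ is a linear combination of the $\mathcal P_{mm'}$ with bounded coefficients, up to an error $\mathcal O(1/n)$ in $L^2$. Lemma A.2 also gives
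$$
\operatorname{Var}\mathcal P_{mm'}(x)=\operatorname{Var}\mathcal P_{mm'}(G)+\mathcal O(1/n).
$$

The Gaussian variance is a sum over Wick pairings that link two copies of the diagram. Consider a nonzero term. In each copy, $F_m$ and $F'_{m'}$ share $r\ge1$ legs, and at least one leg leaves the copy. Thus $r<m$ or $r<m'$, so the copy has norm at most $\epsilon$. The term is therefore at most $\epsilon^2$ in absolute value. Hence $\operatorname{Var}\tau(X_\rho,X_{\rho'})\lesssim\epsilon^2+1/n$, and Lemma A.1 applies.

*Necessity.* We use the following special case of Ref. [15, Theorem 1.3]. For a polynomial $\mathcal X$ of degree at most $M$ in a standard Gaussian vector $G$, and for $p\ge2$ and $0<r<m\le M$,
$$
p\,\big\|(\mathbb E\nabla^m\mathcal X(G))_{(r)}\big\|_\infty\le c_M\|\mathcal X(G)-\mathbb E\mathcal X(G)\|_{L^p}.
$$
The constant $c_M$ depends only on $M$. For the polynomial (B3), the vanishing traces give $\mathbb E\mathcal X(G)=0$ and $\mathbb E\nabla^m\mathcal X(G)=m!\,\zeta_mF_m$. Thus $p\,\epsilon(\rho)\le c'_M\|\mathcal X(G)\|_{L^p}$.

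Suppose that $f$ forms a GP, and choose any sequence of states $\rho\in\mathcal S$. Then $X_\rho\to\xi$ in law. By Lemma A.2, each moment of $X_\rho$ is bounded in $n$, so all moments converge. The same lemma then gives $\mathbb E\mathcal X(G)^p\to\mathbb E\xi^p\le p^{p/2}$ for each even $p$. Therefore
$$
\limsup_{n\to\infty}\epsilon(\rho)\le c'_M/\sqrt p .
$$
Letting $p\to\infty$ proves $\epsilon(\mathcal S)\to0$. ∎

*Mirrored components.* Suppose that $O$ also has components in $\mathcal B_{D-m}$ with $1\le m\le M$. In the definition of $F_m$, replace $A_m\otimes B_m$ by $A_m\otimes B_m+{*A_{D-m}}\otimes{*B_{D-m}}$, and let $\kappa$ be the covariance of $f$. By (A2), the expression for $X_\rho$ in (B3) still holds. The singular value decomposition writes $F_m$ as a sum of two products of antisymmetric tensors of norm at most one. The proof is then unchanged, with $\epsilon$ defined by (B3).

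### 3. The rate of convergence

Fix one sector. Write $F=\hat A\otimes\hat B$, $X=X_\rho$ and $\delta=\Delta+1/n$. Note that $\Delta=\max_{0<r<m}\|F_{(r)}\|_4^4$.

**Lemma B.2.** *We have $|k_4(X)|+1/n\asymp\delta$ and $|\mathbb EX^3|+1/n\asymp\theta+1/n$.*

*Proof.* Since $F$ is symmetric and traceless, $H=\langle F,G^{\otimes m}\rangle/\sqrt{m!}$ is a unit-variance element of the $m$-th Wiener chaos. The Nualart–Peccati identity [9,17] states that
$$
k_4(H)=\sum_{r=1}^{m-1}\binom mr^2\Big[\|F\otimes_rF\|^2+\binom{2m-2r}{m-r}\|F\tilde\otimes_rF\|^2\Big].
$$
Here $\otimes_r$ contracts $r$ legs, and the tilde denotes symmetrization, which does not increase the norm. As $\|F\otimes_rF\|^2=\|F_{(r)}\|_4^4$, we get $k_4(H)\asymp\Delta$.

In $\mathbb EH^3$, a nonzero pairing must join each two copies of $F$ by $m/2$ edges. So $|\mathbb EH^3|$ is a positive constant times $\theta$. Lemma A.2 transfers both statements to $X$. ∎

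Define the derivation $\mathcal DY=\Gamma(X,Y)/\lambda_m$. It satisfies $\mathbb E[\mathcal DY]=\mathbb E[XY]$ and $\mathcal DX=\tau(X,X)$.

**Lemma B.3.** *We have $\|\mathcal D^3X\|_{L^2}\lesssim\delta$.*

*Proof.* We first show that a connected network of four copies of $F$, with open legs allowed, has norm at most $\Delta$. We may assume it has no self-edges. By connectedness, two adjacent copies share $r$ legs with $0<r<m$. Their contraction has norm $\|F_{(r)}\|_4^2\le\Delta^{1/2}$.

If the underlying graph has a perfect matching, the grouping bound proves the claim. Otherwise the graph is a star with three leaves. In that case contract the center with one leaf and then attach the other two. Each attachment costs a factor of at most $\max_{0<r<m}\|F_{(r)}\|_\infty\le\Delta^{1/4}$.

Now apply (A5) three times. Up to an error $\mathcal O(1/n)$ in $L^2$, the variable $\mathcal D^3X$ is a bounded linear combination of diagrams $\mathcal T$. In each $\mathcal T$, four copies of $F$ are joined into a tree by three edges, and all other legs are contracted with $x$. Expand $\mathbb E\mathcal T(x)^2$ by (A4). There are three kinds of terms.

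(i) If $\pi=\pi'$, the term is a network of eight copies of $F$. Grouping it into the two trees bounds it by $\mathcal O(\Delta^2)$.

(ii) Suppose that $\pi'$ reconnects exactly two pairs of $\pi$. The four pairs belonging to only one of the two pairings form a 4-cycle on four legs. Call these pairs exceptional. We claim that $|\mathsf L_\pi\mathsf R_{\pi'}|\le\Delta$.

If one tree contains none of the four legs, its internal edges are the same on the left and on the right. The product of its left and right norms is then the norm of a connected network of four copies of $F$, hence at most $\Delta$. The other tree contributes at most one.

Otherwise each tree contains at most three of the four legs, so at most two exceptional pairs are internal to it. Each tree has three edges. It therefore contains two adjacent copies of $F$ that no exceptional pair joins to each other. These two copies are joined in the same way on both sides and contribute at most $\Delta^{1/2}$. Taking one such group in each tree, and all other tensors singly, proves the claim.

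With its weight, such a term is $\mathcal O(\Delta/n)$.

(iii) Every remaining term is $\mathcal O(1/n^2)$.

Thus $\mathbb E\mathcal T(x)^2\lesssim\delta^2$. ∎

*Proof of Theorem 2.* Put $\tau=\mathcal DX$, $W=\tau-1$, $V=\mathcal DW$ and $u(t)=(1+|t|)^8$. Lemmas B.1 and B.2 give $\mathbb EW^2\lesssim\delta$. By (B1), the eigenvalues occurring in $W$ are at most $4\lambda_m$. Hence $\mathbb E\Gamma(W,W)\le4\lambda_m\mathbb EW^2$.

Our metric on $\mathbb{SO}(D)$ has Ricci curvature $(D-2)/2$. The Bakry–Émery hypercontractivity theorem [19] thus gives $\|e^{tL}Y\|_{L^4}\le\|Y\|_{L^2}$ whenever $e^{(D-2)t}\ge3$. Taking equality and $Y=e^{-tL}W$, we obtain $\|W\|_{L^4}\lesssim\sqrt\delta$.

We also have $|V|\le\sqrt{\tau\,\Gamma(W,W)/\lambda_m}$, and all moments of $X$ are bounded. Hölder's inequality and Lemma B.3 yield
$$
\mathbb E\big[u(X)\,(W^2+|WV|+|\mathcal DV|)\big]\lesssim\delta .\tag{B4}
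$$
Furthermore $\mathbb EV=\mathbb E[X\tau]=\frac12\mathbb E[\mathcal D(X^2)]=\frac12\mathbb EX^3$.

*Upper bound.* Let $h$ be continuous with $|h|\lesssim u$, and let $Sh$ be the standard solution of Stein's equation. For $t\ge0$,
$$
Sh(t)=-\int_0^\infty\big(h(t+z)-\mathbb Eh(\xi)\big)e^{-tz-z^2/2}\,dz ,
$$
and a mirrored formula holds for $t\le0$. Hence $|Sh(t)|\lesssim(1+|t|)^7$. Stein's equation then gives $|(Sh)'|\lesssim u$. For any polynomial $Y$, the identity $\mathbb E[X\,Sh(X)Y]=\mathbb E[\mathcal D(Sh(X)Y)]$ becomes
$$
\mathbb E[h(X)Y]=\mathbb Eh(\xi)\,\mathbb EY-\mathbb E[(Sh)'(X)WY]-\mathbb E[Sh(X)\,\mathcal DY].
$$
Put $h_1=(Sh)'$ and $h_2=Sh_1$, and apply this formula to $(h,1)$, $(h_1,W)$ and $(h_2,V)$. Using $\mathbb EW=0$ and (B4), we find
$$
\mathbb Eh(X)-\mathbb Eh(\xi)=-\mathbb E[h_1(X)W]=\mathbb E[h_2(X)V]+\mathcal O(\delta)=\tfrac12\mathbb Eh_2(\xi)\,\mathbb EX^3+\mathcal O(\delta).
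$$
Let $\nu$ be the law of $X$ minus the law of $\xi$, and put $R=\theta+\delta$. Taking the supremum over continuous $h$ with $|h|\le u$ gives $\int u\,d|\nu|\lesssim R$. In particular, $d_{\rm TV}(X,\xi)\lesssim R$.

*Lower bound.* By Lemma B.2 and the Cauchy–Schwarz inequality,
$$
R\lesssim|\mathbb EX^3|+|k_4(X)|+\frac1n\le\int\sqrt u\,d|\nu|+\frac1n\lesssim\sqrt{d_{\rm TV}(X,\xi)\,R}+\frac1n .
$$
It follows that $R\lesssim d_{\rm TV}(X,\xi)+1/n$. ∎

## C. Examples and special families of matchgate Gaussian processes

### 1. The families in Table I

*Quadratic observables.* The matrix $\sqrt2\,(B_2)_{(1)}$ is the Majorana covariance matrix, whose operator norm is at most one. Hence $\epsilon(\rho)\le1/(\sqrt2\|B_2(\rho)\|)$. Pure Gaussian states have $\|B_2\|^2=n$. For them, Theorem 2 also gives $d_{\rm TV}(X_\rho,\xi)=\mathcal O(1/n)$.

*Extensive observables.* For $0<r<m$, each row and column of $(A_m)_{(r)}$ has $\mathcal O(1)$ nonzero entries, all bounded. Its operator norm is therefore $\mathcal O(1)$, while $\|A_m\|\asymp\sqrt n$. So $\epsilon(\mathcal S_{\rm all})=\mathcal O(n^{-1/2})$.

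*All states.* In one sector, $\epsilon(\rho)\le\max_{0<r<m}\|\hat A_{(r)}\|_\infty$. The state $(\mathbb 1+P_I)/2^n$ has $B=e_I$ and $\|B_{(r)}\|_\infty=\binom mr^{-1/2}$. It attains the bound up to a constant.

*Gaussian states in $\mathcal B_4$.* By orthogonal invariance of singular values, it suffices to treat the vacuum. There $B=\pm\sum_{i<j}e_{\{2i-1,2i,2j-1,2j\}}$. No two of these sets share three elements, so $B_{(1)}B_{(1)}^\top$ is scalar. Thus $\|\hat B_{(1)}\|_\infty=\|\hat B_{(3)}\|_\infty=D^{-1/2}$.

On the other hand, testing against the unit vector $n^{-1/2}\sum_ie_{\{2i-1,2i\}}$ gives $\|B_{(2)}\|_\infty\ge(n-1)/\sqrt6$. Since $\|B\|^2=\binom n2$, the norm $\|\hat B_{(2)}\|_\infty$ is bounded below. Theorem 1 gives the stated equivalence.

*Random states of even parity.* Put $d=2^{n-1}$ and $b_I=\sqrt d\,\langle\psi|P_I|\psi\rangle$. For even $m$ with $0<m<n$, the traces of $P_I$ and $P_IP_J$ over the even subspace are $0$ and $d\,\delta_{IJ}$. The Haar moment formula then shows that the second and fourth joint moments of the $b_I$ equal those of independent standard normals, up to $\mathcal O(1/d)$.

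Let $B=\sum_Ib_Ie_I$. Chebyshev's inequality gives $\|B\|^2\ge d_m/2$ except with probability $\mathcal O(n^{-2})$. The quantity $\|B_{(r)}\|_4^4$ is a sum over $2m$ indices. For $0<r<m$, terms with all indices distinct have Gaussian mean zero, so $\mathbb E\|B_{(r)}\|_4^4=\mathcal O(n^{2m-1})$. Thus $\Pr(\epsilon(\psi)>t)=\mathcal O(1/(nt^4))$ for $0<t<1$. A union bound over the dataset completes the proof.

### 2. Sparse observables in any sector

Fix $1\le m\le n$ and a unit tensor $B\in\Lambda^m$. Put $Y_I=\sqrt{d_m}\langle e_I,Q^{\otimes m}B\rangle$. This variable depends on only $m<D$ rows of $Q$, so its law is the same under $\mathbb E$ and $\mathbb E_{\mathbb O}$. The law does not depend on $I$, and $\mathbb EY_I^2=1$.

**Lemma C.1.** *We have $\mathbb EY_I^4\le\ell$. If $B=e_J$, then $\mathbb EY_I^4\ge\ell/4$.*

*Proof.* Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^D$, and put $H=\langle B,g_1\otimes\dots\otimes g_m\rangle$. Then $\mathbb EH^2=1$. By Gram–Schmidt, $H$ has the law of a constant times $Y_I\prod_{k=D-m+1}^D\chi_k$, with independent chi-distributed factors. Hence
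$$
\frac{\mathbb EH^4}{\mathbb EY_I^4}=\prod_{k=D-m+1}^D\frac{k+2}k=\frac{(D+1)(D+2)}{(D-m+1)(D-m+2)}\in[1,4].
$$
For $B=e_J$, the variable $H$ is a normalized Gaussian determinant, so $\mathbb EH^4=\prod_{k=1}^m(k+2)/k=\ell$. It remains to show that $\mathbb EH^4\le\ell$ for every $B$.

On $(\mathbb R^D)^{\otimes k}\otimes(\mathbb R^D)^{\otimes k}$, let $S_i$ swap the $i$-th legs of the two factors. Put $R_k=\prod_{i\le k}(1+S_i)$, and let $\Pi$ project onto $\Lambda^k\otimes\Lambda^k$. Then $k!^2R_k\Pi$ is the Young symmetrizer of the shape with $k$ rows of length two. Its square equals itself times the hook product $(k+1)!\,k!$. It follows that $(\Pi R_k\Pi)^2=(k+1)\Pi R_k\Pi$, and so
$$
\langle T,R_kT\rangle\le(k+1)\|T\|^2\qquad(T\in\Lambda^k\otimes\Lambda^k).\tag{C1}
$$

Let $\Omega_k=B_{(k)}B_{(k)}^\top\in\Lambda^k\otimes\Lambda^k$ and $p_k=\|\Omega_k\|^2$. Then $p_k=p_{m-k}$. Applying (C1) to $B\otimes B$ gives
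$$
\sum_{k=0}^m\binom mkp_k\le m+1,
$$
which is the order-two Wehrl inequality for fermions [20].

In Wick's formula for $\mathbb EH^4$, each $g_i$ admits three pairings of the four copies of $B$. Sort the terms by the number $m-k$ of vectors that use the pairing $(12)(34)$. Using (C1) and then $p_k=p_{m-k}$,
$$
\mathbb EH^4=\sum_k\binom mk\langle\Omega_k,R_k\Omega_k\rangle\le\sum_k\binom mk(k+1)p_k=\frac{m+2}2\sum_k\binom mkp_k\le\ell .\qquad∎
$$

**Lemma C.2.** *There are at most $\ell$ orthogonal projectors $\Pi_\omega$ on $\Lambda^m\otimes\Lambda^m$ such that, for all $z,z'$ in that space,*
$$
\mathbb E_{\mathbb O}\langle z,Q^{\otimes2m}z'\rangle^2=\sum_\omega\frac{\|\Pi_\omega z\|^2\|\Pi_\omega z'\|^2}{\operatorname{rank}\Pi_\omega}.
$$

*Proof.* By the first fundamental theorem of invariant theory, the commutant of $\mathbb O(D)$ on this space is spanned by complete contractions of four antisymmetric tensors. A nonzero contraction has no self-edges. Up to sign, it is therefore specified by three integers with $a+b+c=m$. It has $a$ edges on each of $12$ and $34$, $b$ edges on each of $13$ and $24$, and $c$ edges on each of $14$ and $23$. There are $\ell$ such triples.

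Each contraction is invariant under exchanging $(1,2)$ with $(3,4)$, so it defines a symmetric operator. An algebra of real symmetric operators is commutative and is spanned by orthogonal projectors. The minimal projectors of the commutant thus have pairwise inequivalent, absolutely irreducible ranges. The formula is Schur orthogonality. ∎

*Proof of Theorem 4.* (a) We impose two events on the sets $I_j$. Neither depends on $B$.

The first event is that $I_i\triangle I_j\triangle I_k\triangle I_l\notin\{\varnothing,[D]\}$ unless the indices $i,j,k,l$ coincide in pairs. If they do not coincide in pairs, some index occurs an odd number of times. Given the other sets, at most two values of its set are forbidden. So this event fails with probability at most $2s^4/d_m$.

For the second event put
$$
z_I=e_I\otimes e_I-\frac1{d_m}\sum_Je_J\otimes e_J,\qquad\bar z=\frac1s\sum_jz_{I_j}.
$$
The vectors $\Pi_\omega z_{I_j}$ are independent and centered. Their norm $\beta_\omega$ does not depend on $I_j$, because permutation matrices are orthogonal. Hence $\|\Pi_\omega\bar z\|$ has mean at most $\beta_\omega/\sqrt s$, and changing one set changes it by at most $2\beta_\omega/s$. McDiarmid's inequality gives
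$$
\Pr\big(\|\Pi_\omega\bar z\|>(1+t)\beta_\omega/\sqrt s\big)\le e^{-t^2/2}.
$$
Take $t^2=2\log(\ell/\alpha)$. With probability at least $1-\alpha$,
$$
\|\Pi_\omega\bar z\|^2\le\frac{6\log(\ell/\alpha)}s\,\beta_\omega^2\quad\text{for all }\omega.\tag{C2}
$$

Assume both events, take any unit $B$, and let $X=s^{-1/2}\sum_j\pm Y_{I_j}$. Flipping row $\mu$ of $Q$ changes the sign of $\det Q$ and of exactly those $Y_I$ with $\mu\in I$. A product of $Y_I$'s thus has zero $\mathbb E_{\mathbb O}$-mean unless the symmetric difference of its sets is empty. After multiplication by $\det Q$, it has zero mean unless that difference is $[D]$. By (A1) and the first event, $\mathbb EX^2=1$ and
$$
\mathbb EX^4\le3\,\mathbb E_{\mathbb O}\Sigma^2,\qquad\Sigma=\frac1s\sum_jY_{I_j}^2 .
$$
Now $\mathbb E_{\mathbb O}\Sigma=1$ and $\Sigma-1=d_m\langle\bar z,Q^{\otimes2m}(B\otimes B)\rangle$. The same formula with $z_I$ in place of $\bar z$ gives $Y_I^2-1$. Lemma C.2, Eq. (C2) and Lemma C.1 imply
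$$
k_4(X)\le3\,\mathbb E_{\mathbb O}(\Sigma-1)^2\le\frac{18\log(\ell/\alpha)}s\operatorname{Var}(Y_I^2)\le\frac{18\,\ell\log(\ell/\alpha)}s .
$$
Combine this with the lower bound in Lemma B.1. By homogeneity, every $B\in\Lambda^m$ satisfies
$$
|k_4(X)|\le\gamma_0(\mathbb EX^2)^2,\qquad\gamma_0=\frac{18\,\ell\log(\ell/\alpha)}s+\frac6n .
$$
This applies in particular to $X_\rho\pm X_{\rho'}$. Equation (B2) then gives $\gamma(\mathcal S_{\rm all})\le20\gamma_0/12\le2\gamma_0$.

(b) The Hodge star preserves the number of Pauli terms, so we may assume $m\le n$. Let $n_0$ be a sufficiently large absolute constant.

If $m\ge13$ and $n\ge n_0$, apply (a) with $\alpha=1/2$ and $s=\lceil n\ell\log(2\ell)\rceil$. The success probability is positive, because $s^4=\mathcal O(n^{12}\log^4n)$ while $d_m\ge\binom{2n}{13}$.

If $m\le12$ and $n\ge n_0$, take the sum of $\lfloor D/m\rfloor$ strings with disjoint index sets. This observable is extensive, so $\Delta\le\epsilon^2=\mathcal O(1/n)$ for every $B$. Lemma B.2 and Eq. (B2) give $\gamma(\mathcal S_{\rm all})=\mathcal O(1/n)$.

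If $n<n_0$, a single string has bounded $\gamma$ by Lemma C.1, which suffices. The GP statement follows from Theorem 3.

(c) Take $\rho=(\mathbb 1+P_J)/2^n$ with $|J|=m$, and normalize $\sum_Io_I^2=1$. Then $X_\rho=\sum_Io_IY_I$. Since $m<n$, the diagonal sign matrices in $\mathbb{SO}(D)$ act on the $Y_I$ by distinct characters. Averaging over these matrices and applying Jensen's inequality and Lemma C.1,
$$
\mathbb EX_\rho^4\ge\mathbb E\Big(\sum_Io_I^2Y_I^2\Big)^2\ge\sum_Io_I^4\,\mathbb EY_I^4\ge\frac\ell{4s}.\qquad∎
$$
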